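# A short proof of the nonasymptotic variance theorem for unnormalized Feynman–Kac particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cérou, Del Moral and Guyader bounded the relative variance of particle estimates of Feynman–Kac normalizing constants, under mixing and bounded ratio conditions, by expanding the second moment over coalescent trees. We derive their theorem from one conditional variance bound and the Cauchy–Schwarz inequality, by treating all time horizons at once. The proof covers nonhomogeneous models, vanishing potentials and every acceptance parameter. For any mean field model with $N\ge1$ particles whose normalized semigroups started at time $p$ have total mass at most $a_p$, it bounds the relative second moment at time $n$ by $\prod_{p<n}(1+(a_p-1)/N)$. This is slightly smaller than the original bound, and it is attained in an example.

**Résumé.** Cérou, Del Moral et Guyader ont majoré la variance relative des estimateurs particulaires des constantes de normalisation de Feynman–Kac, sous des hypothèses de mélange et de rapports bornés. Nous déduisons leur théorème d'une borne de variance conditionnelle et de l'inégalité de Cauchy–Schwarz, en traitant tous les horizons à la fois, sans arbres de coalescence. La preuve couvre les modèles non homogènes, les potentiels qui s'annulent et tout paramètre d'acceptation. La borne obtenue est un peu meilleure, et elle est atteinte sur un exemple.

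*MSC:* Primary 65C35; 47D08; secondary 60K35; 65C05

*Keywords:* Feynman–Kac semigroups; Mean field particle models; Normalizing constants; Nonasymptotic variance; Rare events

## 1. Introduction

Likelihoods in filtering, partition functions in statistical physics and probabilities of rare events can all be written as total masses of unnormalized Feynman–Kac measures. Interacting particle systems estimate such a mass by a product of empirical averages, with one factor for each time step. The book [4] gives a general account. Since the factors are dependent, it is not obvious how their errors accumulate.

Cérou, Del Moral and Guyader [3] answered this question with an explicit second moment estimate. Under their regularity conditions, with constants uniform in time, a population proportional to the time horizon keeps the relative variance bounded. The purpose of this article is to give a short, self-contained proof of their general result, namely Theorem 5.1 of [3] together with its consequences, Corollary 5.2 and Theorem 1.5.

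The idea is as follows. Before generation $p$ is sampled, the system provides an unbiased forecast of every future normalizing constant. The variance that generation $p$ adds to one forecast is controlled by the product of two forecasts with different horizons. By the Cauchy–Schwarz inequality, the largest relative second moment over all horizons therefore obeys a scalar recursion. The solution of this recursion is the desired bound.

Section 1.1 describes the models and states the basic estimate, and Section 1.2 compares the argument with earlier ones. The estimate is proved in Section 2. In Section 3 we check its hypothesis under the conditions of [3], and in Section 4 we read off the theorem of [3]. Section 5 gives a rare event model for which the estimate is an equality.

Throughout, $E$ is a measurable space and all functions are measurable. For a measure $\mu$, a kernel $Q$ and a function $f$, we write $\mu(f)=\int f\,d\mu$, $Q(f)(x)=\int Q(x,dy)f(y)$ and $\mu Q(f)=\mu(Q(f))$. Empty sums equal $0$, empty products equal $1$, and an empty composition of kernels is the identity.

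### 1.1. The models and the basic estimate

Fix a probability measure $\eta_0$, Markov transitions $(M_n)_{n\ge1}$ on $E$, and potentials $G_n:E\to[0,1]$. For $0\le p\le n$, set

$$
Q_{p+1}(x,dy)=G_p(x)M_{p+1}(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad \gamma_n=\eta_0Q_{0,n}.
$$

As in [3], we assume throughout that $\gamma_n(1)>0$ for all $n$, and we put $\eta_n=\gamma_n/\gamma_n(1)$. Since $\gamma_n=\gamma_pQ_{p,n}$, we have

$$
\eta_pQ_{p,n}(1)=\gamma_n(1)/\gamma_p(1). \tag{1.1}
$$

A mean field particle model is specified by Markov transitions $K_{n+1,\eta}$, depending measurably on a probability measure $\eta$ with $\eta(G_n)>0$, such that

$$
\eta K_{n+1,\eta}=\Phi_{n+1}(\eta):=\frac{\eta Q_{n+1}}{\eta(G_n)}. \tag{1.2}
$$

The transitions considered in [3] satisfy (1.2). For an acceptance parameter $\alpha\in[0,1]$, which may depend on $n$ and $\eta$, they are

$$
K_{n+1,\eta}(x,\cdot)=\alpha G_n(x)\,M_{n+1}(x,\cdot)+\big(1-\alpha G_n(x)\big)\,\Phi_{n+1}(\eta). \tag{1.3}
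$$

The system starts with $N$ independent particles $\xi_0^1,\dots,\xi_0^N$ of law $\eta_0$. Write $\eta_n^N=\frac1N\sum_i\delta_{\xi_n^i}$. If $\eta_n^N(G_n)>0$, the particles $\xi_{n+1}^i$ are conditionally independent given the past, with laws $K_{n+1,\eta_n^N}(\xi_n^i,\cdot)$. Otherwise the system dies, and $\eta_q^N=0$ for all $q>n$. The particle approximation of $\gamma_n$ is

$$
\gamma_n^N=\gamma_n^N(1)\,\eta_n^N\qquad\text{with}\qquad\gamma_n^N(1)=\prod_{0\le p<n}\eta_p^N(G_p).
$$

**Theorem 1.1.** *Suppose that the numbers $a_p\in[1,\infty)$ satisfy*

$$
Q_{p,n}(1)(x)\le a_p\,\eta_pQ_{p,n}(1)\qquad\text{for all }x\in E\text{ and }0\le p<n. \tag{1.4}
$$

*Then, for every mean field particle model, every $N\ge1$ and every $n\ge0$, we have $\mathbb E(\gamma_n^N(1))=\gamma_n(1)$ and*

$$
\mathbb E\big(\gamma_n^N(1)^2\big)\le\gamma_n(1)^2\prod_{0\le p<n}\Big(1+\frac{a_p-1}{N}\Big). \tag{1.5}
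$$

For example, take a homogeneous model with $G(x)\le\delta G(y)$ and $M^m(x,\cdot)\le\beta M^m(y,\cdot)$ for all $x,y$. We shall see that (1.4) holds with $a_p=\beta\delta^m$. The relative variance is then at most $2n(\beta\delta^m-1)/N$ whenever $N\ge n(\beta\delta^m-1)$.

### 1.2. Relation to earlier proofs

The proof in [3] builds on the tree representations of Del Moral, Patras and Rubenthaler [6]. It passes to tensor product measures and expands the second moment over the $2^{n+1}$ possible sets of coalescence times. Each term is bounded by induction on the number of coalescences, and the bounds are summed. The case of vanishing potentials is given there as a sketch. The same expansion underlies the extensions to noncompact spaces in [11, 12]. For $\alpha=0$ it is an exact formula [3, Theorem 1.4], which we neither use nor reprove.

Our ingredients are known. The martingale $p\mapsto\gamma_p^NQ_{p,n}(1)$ is classical [4, 5]. Condition (1.4), with $a_p$ constant, is condition (A1) of Andrieu, Lee and Vihola [1]. Inequality (2.3) below is a form of the Bhatia–Davis inequality [2]. Step by step bounds on second moments are used for other particle algorithms in [8, 10].

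The closest argument we know is due to Schweizer [9], who adapts work of Eberle and Marinelli [7]. For positive potentials and $\alpha=0$, he computes the conditional second moment of the martingale exactly. In that setting, our Lemma 2.2 follows from the identity in the proof of his Lemma 2.4. He then rewrites the variance using two further martingales, and closes the estimate with the Cauchy–Schwarz inequality and a supremum over a ball of test functions. This gives bounds in terms of other stability constants. Whiteley, Lee and Heine [13] also obtain linear growth from a martingale decomposition, for a broad family of resampling schemes, assuming positive potentials and one-step mixing.

The main obstacle to a direct proof of the full theorem comes from vanishing potentials. If $Q_{p,n}(1)$ has bounded ratios on all of $E$, the conditional variance of the martingale can be bounded pathwise by a multiple of its square, and one iterates with $n$ fixed. If $G_p$ vanishes outside a set $A_p$, this reasoning produces the random factor $1/\Phi_p(\eta_{p-1}^N)(A_p)$, whereas the theorem of [3] has the deterministic factor $1/\eta_p(A_p)$.

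Our contribution is the observation that a supremum over horizons removes this obstacle at no cost in the constants. One recursion then handles positive and vanishing potentials, extinction, and all transitions satisfying (1.2).

## 2. A recursion for second moments

We write $\mathbb E_p$ for conditional expectation given generations $0,\dots,p-1$, so that $\mathbb E_0=\mathbb E$.

**Definition 2.1.** *The relative forecasts are the bounded nonnegative random variables given by $Z_{0,n}=1$ for $n\ge0$ and*

$$
Z_{p+1,n}=\frac{\gamma_p^NQ_{p,n}(1)}{\gamma_n(1)}\qquad\text{for }0\le p<n.
$$

Thus $Z_{p,n}$ is known before generation $p$ is sampled. Since $Q_{p,p+1}(1)=G_p$, the diagonal terms are the quantities we want to estimate:

$$
Z_{n,n}=\gamma_n^N(1)/\gamma_n(1).
$$

**Lemma 2.2.** *Under (1.4), for $0\le p<n$ we have $\mathbb E_p(Z_{p+1,n})=Z_{p,n}$ and*

$$
\mathbb E_p\big(Z_{p+1,n}^2\big)\le\Big(1-\frac1N\Big)Z_{p,n}^2+\frac{a_p}{N}\,Z_{p,p}\,Z_{p,n}. \tag{2.1}
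$$

We first show how the theorem follows.

**Proof of Theorem 1.1.** The first assertion of the lemma gives $\mathbb E(Z_{n,n})=Z_{0,n}=1$. Now set

$$
V_p=\sup_{n\ge p}\mathbb E\big(Z_{p,n}^2\big).
$$

By the Cauchy–Schwarz inequality, $\mathbb E(Z_{p,p}Z_{p,n})\le V_p$. Taking expectations in (2.1), and then the supremum over $n>p$, we obtain

$$
V_{p+1}\le\Big(1-\frac1N+\frac{a_p}N\Big)V_p. \tag{2.2}
$$

Since $V_0=1$ and $\mathbb E(Z_{n,n}^2)\le V_n$, this proves (1.5). $\square$

**Proof of Lemma 2.2.** Let $U_1,\dots,U_N$ be independent variables in $[0,b]$ whose average $\bar U$ has mean $u$. Then

$$
\operatorname{Var}(\bar U)\le\frac1{N^2}\sum_i\mathbb E\big((U_i-u)^2\big)=\frac1{N^2}\sum_i\mathbb E(U_i^2)-\frac{u^2}N\le\frac{bu-u^2}{N}. \tag{2.3}
$$

On the event $\{Z_{p,p}>0\}$ generation $p$ exists, and (1.1) gives

$$
Z_{p+1,n}=\frac1N\sum_iU_i\qquad\text{with}\qquad U_i=Z_{p,p}\,\frac{Q_{p,n}(1)(\xi_p^i)}{\eta_pQ_{p,n}(1)}.
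$$

Given the earlier generations, the $U_i$ are independent, and they lie in $[0,a_pZ_{p,p}]$ by (1.4). For $p=0$ their mean is $1=Z_{0,n}$. For $p\ge1$, (1.2) yields

$$
\mathbb E_p(Z_{p+1,n})=\frac{\gamma_p^N(1)}{\gamma_n(1)}\,\frac{\eta_{p-1}^NQ_{p-1,n}(1)}{\eta_{p-1}^N(G_{p-1})}=Z_{p,n}.
$$

Applying (2.3) conditionally, with $b=a_pZ_{p,p}$ and $u=Z_{p,n}$, gives (2.1).

On the event $\{Z_{p,p}=0\}$, which requires $p\ge1$, the measures $\gamma_p^N$ and $\gamma_{p-1}^NQ_p$ both have total mass $\gamma_p^N(1)=0$. Hence $Z_{p+1,n}=Z_{p,n}=0$, and both assertions hold there as well. $\square$

## 3. Bounds on the Feynman–Kac semigroups

We now check (1.4) under each of the two hypotheses of [3]. This is the standard comparison argument of [3, Section 4], which we prove in full to keep the article self-contained. Below, $m\ge1$ is an integer, all comparison constants belong to $[1,\infty)$, and $M_{p,r}=M_{p+1}\cdots M_r$.

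*Condition $(H)_m$.* For all $p\ge0$ and $x,y\in E$,

$$
G_p(x)\le\delta_pG_p(y)\qquad\text{and}\qquad M_{p,p+m}(x,\cdot)\le\beta_p^{(m)}M_{p,p+m}(y,\cdot).
$$

For potentials that may vanish, put $A_p=\{G_p>0\}$ and define, for $x\in A_p$,

$$
\hat G_p(x)=M_{p+1}(G_{p+1})(x),\qquad\hat M_{p+1}(x,dy)=\frac{M_{p+1}(x,dy)\,G_{p+1}(y)}{\hat G_p(x)}.
$$

We write $\hat M_{p,r}=\hat M_{p+1}\cdots\hat M_r$.

*Condition $(\hat H)_m$.* For all $p\ge0$ and $x,y\in A_p$,

$$
\hat G_p(x)\le\hat\delta_p\hat G_p(y)\qquad\text{and}\qquad\hat M_{p,p+m}(x,\cdot)\le\hat\beta_p^{(m)}\hat M_{p,p+m}(y,\cdot).
$$

As $\gamma_{p+2}(1)>0$, the first inequality forces $\hat G_p>0$ on $A_p$. So $\hat M_{p+1}$ is a well defined Markov transition from $A_p$ to $A_{p+1}$. As in [3], this condition is used together with

$$
G_p(x)\le\tilde\delta_pG_p(y)\qquad\text{for all }p\ge0\text{ and }x,y\in A_p. \tag{3.1}
$$

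Set $\delta_p^{(m)}=\prod_{p\le q<p+m}\delta_q$ and $\hat\delta_p^{(m)}=\prod_{p\le q<p+m}\hat\delta_q$. Note that $\eta_p(A_p)\ge\eta_p(G_p)>0$.

**Lemma 3.1.** *Condition (1.4) holds*

*(i) under $(H)_m$, with $a_p=\delta_p^{(m)}\beta_p^{(m)}$;*

*(ii) under $(\hat H)_m$ and (3.1), with $a_p=\tilde\delta_p\,\hat\delta_p^{(m)}\hat\beta_p^{(m)}/\eta_p(A_p)$.*

**Proof.** (i) For $p\le n$, set

$$
r=\min(p+m,n),\qquad g=M_{p,r}Q_{r,n}(1),\qquad c=\prod_{p\le q<r}\inf G_q.
$$

Bounding $G_p,\dots,G_{r-1}$ from below and above gives $cg\le Q_{p,n}(1)\le\delta_p^{(m)}cg$. Moreover $g(x)\le\beta_p^{(m)}g(y)$ for all $x,y$. This follows from the mixing condition if $r=p+m$, and from $g=1$ if $r=n$. Therefore

$$
Q_{p,n}(1)(x)\le\delta_p^{(m)}\beta_p^{(m)}\,Q_{p,n}(1)(y). \tag{3.2}
$$

Integrating against $\eta_p(dy)$ gives (1.4).

(ii) Let $\hat Q_{p,n}$ be the semigroup built from the kernels

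$$
\hat G_{q-1}(x)\hat M_q(x,dy)=M_q(x,dy)G_q(y).
$$

The proof of (3.2) applies to it unchanged, with $(A_q,\hat G_q,\hat M_q)$ in place of $(E,G_q,M_q)$. For $p<n$, the function $Q_{p,n}(1)$ equals $G_p\,\hat Q_{p,n-1}(1)$ on $A_p$ and vanishes elsewhere. With (3.1), this shows that

$$
Q_{p,n}(1)(x)\le\tilde\delta_p\,\hat\delta_p^{(m)}\hat\beta_p^{(m)}\,Q_{p,n}(1)(y)\qquad\text{for }x\in E,\ y\in A_p.
$$

Integrating over $y\in A_p$ against $\eta_p$ gives (1.4). $\square$

## 4. The nonasymptotic variance theorem

The following statement contains Theorem 5.1 and Corollary 5.2 of [3].

**Theorem 4.1.** *Assume either $(H)_m$, or $(\hat H)_m$ and (3.1), and let $a_p$ be the corresponding constants of Lemma 3.1. Consider any mean field particle model, for instance (1.3) with any $\alpha\in[0,1]$. For every $n\ge0$, $N>1$ and $F:E^2\to[0,1]$,*

$$
\mathbb E\big((\gamma_n^N)^{\otimes2}(F)\big)\le\gamma_n(1)^2\prod_{p=0}^{n-1}\Big(1+\frac{a_p-1}N\Big)\le\gamma_n(1)^2\prod_{p=0}^{n}\Big(1+\frac{a_p}{N-1}\Big). \tag{4.1}
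$$

*Furthermore, for every $N\ge1$ such that $N\ge S_n:=\sum_{p<n}(a_p-1)$,*

$$
\mathbb E\left(\Big[\frac{\gamma_n^N(1)}{\gamma_n(1)}-1\Big]^2\right)\le\frac{2S_n}N\le\frac4N\sum_{p=0}^na_p. \tag{4.2}
$$

The rightmost members of (4.1) and (4.2) are the bounds of [3], where the second is stated for $N>\sum_{p\le n}a_p$. Theorem 1.5 of [3] is the homogeneous case $a_p=\beta\delta^m$.

**Proof.** By Lemma 3.1, Theorem 1.1 applies. Since $(\gamma_n^N)^{\otimes2}(F)\le\gamma_n^N(1)^2$, we get (4.1). By unbiasedness, (1.5) and $1+t\le e^t$, the left side of (4.2) is at most $e^{S_n/N}-1$. Finally, $e^t-1\le2t$ for $t\in[0,1]$. $\square$

## 5. Sharpness in a rare event model

Suppose that $G_p=1_{A_p}$, and let $(X_p)$ be the Markov chain with initial law $\eta_0$ and transitions $M_p$. Then $\gamma_n(1)$ is the probability that $X_p\in A_p$ for all $p<n$. Likewise, $\eta_p(A_p)$ is the probability of passing stage $p$ given that the earlier stages were passed. The familiar case of independent stages shows that (1.5) is the best possible bound in terms of the $a_p$.

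**Proposition 5.1.** *For every sequence $(a_p)$ in $[1,\infty)$, there is a model satisfying $(\hat H)_1$ and (3.1) for which Lemma 3.1(ii) gives these constants, and for which (1.5) is an equality for all $n\ge0$, all $N\ge1$ and all transitions (1.3).*

**Proof.** Take $E=\{0,1\}$, $G_p=1_{\{1\}}$, and independent variables $X_p$ with $\mathbb P(X_p=1)=1/a_p$. Each $A_p$ is a single point, so $(\hat H)_1$ and (3.1) hold with all constants equal to $1$. Also $\eta_p(A_p)=1/a_p$.

As long as the system is alive, generation $p$ consists of $N$ independent copies of $X_p$, whatever the past. Hence $\gamma_n^N(1)/\gamma_n(1)$ has the law of $\prod_{p<n}(a_pB_p/N)$, where the $B_p$ are independent binomial variables with parameters $(N,1/a_p)$. Extinction corresponds to a zero factor. The factor of index $p$ has second moment $1+(a_p-1)/N$, which gives equality in (1.5). $\square$
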